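# Dynamic Backtracking Can Take Exponential Time on Problems of Bounded Treedepth

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic backtracking (Ginsberg, 1993) was motivated by problems that fall into independent pieces once a few shared variables are fixed. We show that it can take exponential time on such problems even when every piece has constant size. Our problems have $n$ variables with at most four values each, and removing four variables leaves pieces of at most six. The variable and value orders are fixed, with the shared variables first, and each conflict is blamed on its earliest cause. Backjumping then makes fewer than $4n$ assignments, while dynamic backtracking backtracks $2^{\Omega(n)}$ times. This is optimal up to the constant in the exponent, and a variant holds under forward checking. With domains of linear size, an exponential bound already holds for binary constraints that form a star.

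## 1. Introduction

Suppose that we are drawing up timetables for many small departments that share nothing but one lecture hall. The sensible plan is to allocate the hall first and then treat the departments one at a time. If some department cannot be scheduled, we change the allocation and start again. The work is proportional to the number of departments, and backjumping achieves this bound.

Starting again seems wasteful, since most of the finished timetables may still be usable. Dynamic backtracking (Ginsberg, 1993) keeps them. It withdraws only the choice blamed for a failure, and it remains complete while using polynomial space. Ginsberg's motivating example, a map cut in two by the Mississippi, has the same shape as ours, and he offers the method as a more flexible alternative to explicit divide and conquer.

One would therefore hope to add a running-time guarantee to his theorem. If the shared part and all the pieces have bounded size, then dynamic backtracking, given the sensible order, ought to take linear time, or at worst polynomial time.

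There is no such guarantee. When the hall is reallocated, the new allocation is a more recent choice than the timetables that were kept. Its failures can now be blamed on them, and departments that share no constraint begin to appear together in explanations. We show that this is enough to make the departments call one another like recursive procedures. The result concerns the final form of Ginsberg's algorithm, with fixed variable and value orders and the usual rule of reporting the earliest conflict.

Section 2 fixes notation, and Section 3 recalls the guarantee enjoyed by backjumping. Section 4 states the main theorem and compares it with earlier work. Section 5 gives a simple example that needs large domains, and Section 6 gives the main construction. Section 7 identifies the cause of the slowdown and a way to remove it. The proofs are in the appendix.

## 2. Preliminaries

**Definition 2.1** *A* constraint-satisfaction problem *(CSP) consists of $n$ variables, each with at most $v$ values, and a list of* forbidden tuples. *A forbidden tuple is a set of assignments $i=a$ to distinct variables. A* solution *assigns every variable and contains no forbidden tuple.*

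The variables are listed in a fixed *static order*, as are the values of each variable. The word "first" always refers to these orders.

A search maintains a partial solution $P$, ordered by time of assignment. The words "older" and "younger" refer to this order. A forbidden tuple *blocks* the value $a$ of an unassigned variable $i$ if it contains $i=a$ and its other assignments are all in $P$. An *explanation* for $i=a$ is a set of assigned variables whose current values rule out $i=a$. The empty set is a possible explanation.

**Definition 2.2** *A* local mechanism *supplies, for each blocked value of a variable, the set of other variables in one blocking tuple.*

*Of two distinct sets $S,S'$ of assigned variables, $S$ is* earlier *if the youngest variable in their symmetric difference belongs to $S'$. The* earliest mechanism *is the local mechanism that always supplies the earliest possible set.*

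Forward checking *supplies the same explanations as the earliest mechanism. It also eliminates an unblocked value if adding it to $P$ would block every value of another unassigned variable. The explanation then consists of the variables of $P$ in one blocking tuple for each of those values.*

The earliest mechanism is the customary one for backjumping (Prosser, 1993; Dechter & Frost, 2002). For binary constraints it blames the oldest conflicting variable.

**Definition 2.3** *A* pseudo-tree *for a CSP is a rooted tree on its variables such that the variables of each forbidden tuple lie on one path from the root. Its* depth *is the largest number of variables on such a path. The static order* follows *the tree if it is a depth-first preorder of it.*

A pseudo-tree of depth $d$ shows that the constraint graph has treedepth at most $d$.

## 3. Backjumping

We use Ginsberg's formulation of backjumping, his Algorithm 3.3.

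**Algorithm 3.1 (Backjumping)** *Start with $P$ empty.*

1. *If all variables are assigned, return $P$. Otherwise select the first unassigned variable $i$, and replace its explanations by those that the mechanism supplies.*
2. *If some value of $i$ has no explanation, assign the first such value and go to step 1.*
3. *Let $E$ be the union of the explanations for the values of $i$. If $E$ is empty, fail. Otherwise let $j$ be its youngest member. Erase $j$ and all younger variables, give the old value of $j$ the explanation $E-\{j\}$, set $i=j$, and go to step 2.*

When step 3 is reached, we say that $i$ has a *dead end* with set $E$. The variable $j$ is the *culprit*.

**Proposition 3.2** *If the static order follows a pseudo-tree of depth $d$, backjumping with a local mechanism makes at most $nv^d$ assignments.*

This is the classical bound for pseudo-tree search (Freuder & Quinn, 1985; Bayardo & Miranker, 1995). Bayardo and Miranker (1996) obtain stronger structural bounds by retaining explanations while they remain relevant, an idea that comes from dynamic backtracking. Their algorithms do not retain the *values* that a backtrack passes over.

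## 4. Dynamic backtracking

The following is Ginsberg's Algorithm 4.3, with its choices made by the static orders.

**Algorithm 4.1 (Dynamic backtracking)** *Start with $P$ empty and no explanations.*

1. *If all variables are assigned, return $P$. Otherwise select the first unassigned variable $i$, and add to its explanations those that the mechanism supplies.*
2. *If some value of $i$ has no explanation, assign the first such value and go to step 1.*
3. *Let $E$ be the union of the explanations for the values of $i$. If $E$ is empty, fail. Otherwise let $j$ be its youngest member. Erase $j$ alone, delete every explanation that mentions $j$, give the old value of $j$ the explanation $E-\{j\}$, and go to step 1.*

Each erasure is one *backtrack*. Step 1 may give a value a second explanation. An implementation can ignore the second one, and this changes none of the runs that we construct.

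**Theorem 4.2** *For each $m\ge1$ there is a satisfiable CSP $Q_m$ with $n=6m+5$ variables such that:*

1. *Each variable has at most four values, and there are $O(n)$ forbidden tuples, each on at most seven variables.*
2. *Removing four variables leaves components of at most six variables, and the static order follows a pseudo-tree of depth 10.*
3. *With the earliest mechanism, backjumping makes fewer than $4n$ assignments, while dynamic backtracking backtracks at least $2^m$ times.*

Thus Algorithm 4.1 satisfies no bound of the form $f(v,d)\,n^{g(v,d)}$ under the hypotheses of Proposition 3.2, whatever the functions $f$ and $g$. The lookahead used in Ginsberg's experiments does not restore one.

**Corollary 4.3** *The bounds in part 3 also hold with forward checking, for a satisfiable CSP with $n=7m+6$ variables, at most four values per variable, and a static order that follows a pseudo-tree of depth 11.*

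In the other direction, Ginsberg's termination argument can be adapted to give the following bound.

**Proposition 4.4** *Dynamic backtracking backtracks at most $(v+1)^n$ times on any CSP.*

For four values per variable, the worst case is therefore $2^{\Theta(n)}$ both at depth 10 and with no structural restriction at all.

It has long been known that keeping values can do harm. Ginsberg reports slowdowns by a factor of about four, and suggests that retained values can make the remaining subproblem harder. The closest earlier work is that of Baker (1994), who found exponential slowdowns experimentally and traced them to interference with the search heuristics.

Theorem 4.2 proves an exponential slowdown where neither account applies. There is no dynamic heuristic to disturb. There is also no hard subproblem to fall into: however we fix some variables of $Q_m$, Proposition 3.2 shows that backjumping decides the rest with $O(n)$ assignments. We know of no earlier superpolynomial lower bound for dynamic backtracking along a pseudo-tree of bounded depth. Cohen et al. (2026) have found an analogous phenomenon for local search on valued constraints, where a star of gadgets can produce exponentially long ascents.

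## 5. An example

The effect is easiest to see when the shared variable has many values. The problem $S_m$ has a hub $h$ and $2m+1$ leaves, in the order

$$h,\ p_1,\dots,p_m,\ g_m,\dots,g_1,g_0 .$$

| variable | values, in order |
|---|---|
| $h$ | $(1,0),(1,1),(1,2),\dots,(m,0),(m,1),(m,2),(m+1,0),\top$ |
| $p_k$ | $1,\dots,k-1,\ \alpha_0,\ \alpha_1,\ \top$ |
| $g_k$ | $1,\dots,k,\ \top$ |

The hub value $(k,\beta)$ has *level* $k$. The numerical values of leaves are called *fillers*. We forbid:

- filler $i$ at any leaf, together with a hub value of level greater than $i$;
- $p_k=\alpha_\beta$ together with $h=(k,\gamma)$, for $\gamma>\beta$;
- $\top$ at any leaf, together with any hub value other than $\top$;
- $p_1=\alpha_0$ or $p_1=\alpha_1$, together with $h=\top$.

**Proposition 5.1** *The problem $S_m$ is satisfiable, and its constraint graph is a star. With the earliest mechanism, backjumping makes $O(m^2)$ assignments, while dynamic backtracking backtracks at least $2^m$ times. The lower bound persists if explanations created in step 3 are saved forever and reinstated whenever their variables regain the same values.*

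The leaves $p_1,\dots,p_m$ act as a binary counter. The hub value $(k,\beta)$ sets digit $k$ to $\alpha_\beta$, and then $g_{k-1}$ rejects that hub value. The digit survives the rejection and enters every explanation that step 3 creates at deeper levels. All of that work must be repeated when the digit changes.

The example has two weaknesses. The hub needs separate values for every digit, and forward checking would solve the problem immediately. The next construction removes both.

## 6. The construction

The variables of $Q_m$, in static order, are

$$b,\ e,\ c,\ s,\quad K_1,\dots,K_m,\quad z .$$

Each *region* $K_j$ has six variables of its own, in the order $x,y_1,y_2,y_3,y_4,w$. We write $x^j$ when the region needs to be named, and $y=0$ for $y_1=\dots=y_4=0$.

| variable | $b$ | $e$ | $c$ | $s$ | $x$ | $y_t$ | $w$ | $z$ |
|---|---|---|---|---|---|---|---|---|
| values, in order | $\ast,0$ | $0,1$ | $0$ | $0,1$ | $\ast,A,B,R$ | $0,1$ | $\ast,0$ | $0$ |

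Here are the forbidden tuples. Those that mention region variables are included for each region.

| | tuple | range |
|---|---|---|
| (1) | $c=0,\ s=1,\ e=a$ | $a\in\{0,1\}$ |
| (2) | $c=0,\ s=1,\ x=M,\ y=0$ | $M\in\{A,B,R\}$ |
| (3) | $x=M,\ y_t=1$ | $M\in\{A,B\}$, all $t$ |
| (4) | $c=0,\ s=0,\ x=M,\ y_t=1$ | $M\in\{\ast,R\}$, all $t$ |
| (5) | $e=1,\ x=M,\ y_t=1$ | $M\in\{\ast,R\}$, $t\ne3$; omitted for $K_1$ |
| (6) | $b=\ast,\ e=a,\ c=0,\ s=0,\ z=0$ | $a\in\{0,1\}$ |
| (7) | $b=0,\ w=\ast$ | |
| (8) | $b=0,\ x=\ast,\ y=0,\ w=0$ | |

The pseudo-tree begins with the path $b,e,c,s$. Below $s$ hang the leaf $z$ and one path for each region.

Tuples (6)–(8) start the process. Tuples (1)–(5) make $K_j$ behave as a procedure that calls $K_{j-1}$ twice. The difficulty is that the shared variables have too few values to say which region should be called. We store that information in the ages of the retained assignments.

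Call a region *parked in mode* $M\in\{A,B,R\}$ if:

- $P$ contains $x=M,\ y_1=0,\dots,y_4=0$ consecutively and in this order;
- $w=0$; and
- $x=\ast$ has the empty explanation.

The *queue* lists $e$ and the parked regions from oldest (the *head*) to youngest (the *tail*). In the queue, a region stands for its five variables $x,y_1,\dots,y_4$. Together with $c$, each member of the queue blocks $s=1$, and the earliest mechanism blames the head.

A running region passes through stages $t=4,3,2,1$. Stage $t$ of $K_j$ is *long* if $t=3$ or $j=1$, and *short* otherwise. Thus tuple (5) is present exactly for the short stages.

**Definition 6.1** *The search, about to execute step 1, is in* position $(j,t)$ *with* context $\Gamma$ *if the following hold.*

1. *We have $b=c=s=0$, and $e$ is assigned. The regions $K_1,\dots,K_{j-1}$ are parked. Every region after $K_j$ has $x=\ast$ or has $y_4$ unassigned.*
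2. *In $K_j$, we have $y_1=\dots=y_{t-1}=0$, and $y_t,\dots,y_4$ are unassigned. The only explanation for $y_t=0$ is $\Gamma$, and there is none for $y_u=0$ with $u>t$.*
3. *From oldest to youngest, $\Gamma$ consists of a set $\Delta$ of variables from later regions, followed by $x,y_1,\dots,y_{t-1}$ of $K_j$.*
4. *In $K_j$, either $x=\ast$, $\Delta=\emptyset$ and $w$ is unassigned; or $x=R$, $w=0$ and $x=\ast$ has the empty explanation.*
5. *All of $\Gamma$ is older than the head of the queue, the head is older than $c$, and $c$ is older than $s$.*

*The position is* clean *if $e=0$ and there is no explanation for a value of $e$, or for a mode $A,B,R$ of any of $K_1,\dots,K_j$.*

**Lemma 6.2** *Consider position $(j,t)$ with context $\Gamma$. For the first three moves below, assume that $e=0$ or that the stage is long.*

- **Rotate.** *Suppose that the head is a region in mode $A$ or $B$, and that another of its modes has no explanation. Its current mode receives the explanation $\Gamma$, and it is parked at the tail in its first unexplained mode. The position and context are restored.*
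- **Tick.** *Suppose that the head is $e$, with value 0, and that $e=1$ has no explanation. Then $e=0$ receives the explanation $\Gamma$, and $e$ moves to the tail with value 1. The position and context are restored.*
- **Call.** *Suppose that the head is $K_{j-1}$ in mode $R$. It leaves the queue, and the search reaches position $(j-1,4)$, with $\Gamma$ as its set $\Delta$.*
- **Close.** *Suppose that $e=1$ and that $e=0$ has the explanation $\Gamma$. Suppose also that either the stage is long and $e$ is the head, or the stage is short and a Tick has just ended. Then the youngest variable of $\Gamma$ is erased, and $e$ is placed at the tail with value 0.*

  *If $t>1$, the search reaches position $(j,t-1)$ with the same $\Delta$. If $t=1$ and $x^j=A$ has no explanation, the old value of $x^j$ receives the explanation $\Delta$, and $K_j$ is parked behind $e$ in mode $A$. In both cases the head is older than $c$, which is older than $s$.*

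*These moves leave no other new explanation for $e$ or for any $x$. None changes an assignment in a region after $K_j$, and only Close changes one in $K_j$.*

A stage therefore turns the queue once if it is short and twice if it is long. We name three kinds of state.

- An *entry* to $K_j$ is a clean position $(j,4)$ with queue $(K_{j-1},\dots,K_1,e)$ and all parked regions in mode $R$.
- An *exit* from $K_j$ is the state after Close in position $(j,1)$, provided that the queue is $(K_{j-1},\dots,K_1,e,K_j)$, with $K_j$ in mode $A$ and the others in mode $B$. We also require that no value of $e$ and no mode of $K_1,\dots,K_j$ has an explanation, except that $x^j=R$ has the explanation $\Delta$ if it was the value just erased.
- A *resumption* of $K_j$, for $j\ge2$, is a position $(j,t)$ with $t\in\{4,2\}$ and queue $(K_{j-2},\dots,K_1,e,K_{j-1})$, with $K_{j-1}$ in mode $A$ and the others in mode $B$. It must be clean, except that $x^{j-1}=R$ may have the context $\Gamma$ as its explanation.

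For $j\ge2$, the four stages do the following work.

| stage | modes of $K_1,\dots,K_{j-1}$ at the start | effect |
|---|---|---|
| 4 | $R$ | call $K_{j-1}$, then turn the queue until it is the head again |
| 3 | $A$ | turn the queue twice, changing modes $A\to B\to R$ |
| 2 | $R$ | repeat the work of stage 4 |
| 1 | $A$ | turn the queue once, changing modes $A\to B$, and exit |

**Lemma 6.3** *From an entry to $K_j$, the search reaches an exit from $K_j$, making $2^{j-1}$ exits from $K_1$ in all. For $j\ge2$, it also reaches an exit from $K_j$ from a resumption at stage 4, making $2^{j-2}$ further exits from $K_1$. In neither case does it change an assignment in a later region.*

## 7. Summary

### 7.1 Why the construction works

When backjumping follows a pseudo-tree, explanations for a variable mention only its ancestors. No explanation can have more than $d$ members.

Dynamic backtracking loses this property as soon as it erases a variable and keeps a descendant. In $Q_m$, a dead end at $s$ joins the explanation from one region to the variables of another. Repeating this builds a call stack, the context $\Gamma$, that can run through all $m$ regions. Each erasure of $c$ clears the explanations held by $s$, so the same few shared values serve every call.

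Erasing the descendants is enough to restore the classical bound.

**Proposition 7.1** *Fix a pseudo-tree of depth $d$ and a local mechanism. Modify Algorithm 4.1 so that step 1 selects any unassigned variable whose ancestors are assigned. Let step 3 also erase the culprit's descendants and delete the explanations that mention them. The resulting algorithm is correct and makes at most $nv^d$ assignments.*

We claim no novelty for this repair. It is pseudo-tree search with its branches interleaved, and is close in spirit to the partial orders of Ginsberg and McAllester (1994). It does locate the cause of the lower bound. Work on an unrelated branch can safely be kept, while keeping work *below* the culprit can cost an exponential factor.

### 7.2 Future work

Our bounds are worst-case statements about particular static orders. They do not address Ginsberg's claim about randomly distributed solutions. They also do not cover cheapest-first variable selection, or his preliminary algorithm, which reassigns the culprit immediately. It would be useful to know whether either has a polynomial bound at constant depth and domain size.

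Theorem 4.2 uses constraints on up to seven variables, and Proposition 5.1 uses large domains. We do not know whether both features can be avoided at once, as in map coloring.

Finally, the idea of preserving assignments has returned in clause-learning solvers, most recently as graph backtracking (Coutelier, Hader, & Kovács, 2026). Our proofs do not apply to those solvers, but the same question can be asked of them.

## A. Proofs

**Proof of Propositions 3.2 and 7.1.** Consider first the algorithm of Proposition 7.1. The assigned variables are always closed under taking ancestors, and each is younger than its ancestors. A selected variable $i$ has no assigned descendant, so the mechanism supplies only sets of ancestors of $i$. The culprit is the deepest member of $E$. By induction, every explanation for a variable therefore consists of its proper ancestors.

Fix $i$ and an interval during which its parent stays assigned. For the root, take the whole run. In this interval $i$ can be erased only as a culprit, and the erased value then keeps its explanation until the interval ends. So $i$ is assigned at most $v$ times per assignment of its parent, and at most $v^d$ times in all. Every explanation is a valid consequence of the constraints, and no blocked value is assigned, so the answer is correct.

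For backjumping, $P$ is a prefix of the preorder. The variables erased with a culprit $j$ lie between $j$ and one of its descendants, so they are descendants of $j$. A dead end at $i$ ends the interval, so step 1 resets the explanations of $i$ at most once per interval. The same count applies. □

**Proof of Proposition 4.4.** Let $P^\ast$ be the partial solution just before some backtrack. We claim that from then on, some assignment in $P^\ast$ has an explanation whose variables have all stayed assigned since that moment.

The backtrack itself creates such an explanation. If the explanation is deleted, one of its variables $k$ is the culprit. The erased assignment to $k$ belongs to $P^\ast$. Its new explanation consists of variables older than $k$, which have therefore also stayed assigned. This proves the claim.

A value with an explanation is never the current value of its variable. Hence $P^\ast$ never recurs, even in a different order. There are at most $(v+1)^n$ partial assignments. □

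**Proof of Proposition 5.1.** In backjumping, every dead end at a leaf has culprit $h$. Each of the $3m+2$ hub values is thus followed by at most one assignment per leaf.

For dynamic backtracking, put $X_k=\{p_1,\dots,p_k\}$. For $1\le k\le m+1$, a *$k$-state* is one in which:

- $P$ consists of $p_1,\dots,p_{k-1}$, in this order, each with value $\alpha_0$ or $\alpha_1$;
- the hub values of level less than $k$ have explanations, and those of level at least $k$ have none;
- $h=\top$ has the explanation $\{p_1\}$ if $k>1$, and none if $k=1$;
- among the values of unassigned leaves, exactly the fillers $i<k$ have explanations, and filler $i$ has $X_i$.

The search begins in a 1-state. We prove the following by downward induction on $k$.

*From a $k$-state, after at least $2^{m+1-k}$ backtracks, the search reaches a state that differs only as follows: all hub values of level at least $k$, and both $\alpha$ values of $p_k$ if $k\le m$, have the explanation $X_{k-1}$.*

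If $k=m+1$, the hub takes $(m+1,0)$. Then $g_m$ has a dead end with set $X_m\cup\{h\}$, and $h$ is erased with explanation $X_m$.

If $k\le m$, the following happens for $\beta=0$ and then for $\beta=1$.

1. The hub takes $(k,\beta)$ and $p_k$ takes $\alpha_\beta$. The leaves $p_{k+1},\dots,p_m,g_m,\dots,g_k$ take filler $k$.
2. The leaf $g_{k-1}$ has a dead end with set $X_{k-1}\cup\{h\}$. The hub is erased, and $(k,\beta)$ receives $X_{k-1}$.
3. The hub is selected. Its remaining values of level $k$ are blocked by $p_k$, and $\top$ is blocked by $p_1$. All deeper values are blamed on the oldest leaf $\ell$ holding filler $k$. The dead end has set $X_k\cup\{\ell\}$, so $\ell$ is erased with explanation $X_k$. This repeats until no leaf holds filler $k$, which leaves a $(k+1)$-state.
4. By induction, after at least $2^{m-k}$ backtracks the hub has a dead end with set $X_k$. Then $p_k$ is erased, and $\alpha_\beta$ receives $X_{k-1}$.

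The last erasure deletes every explanation remaining from this round, except those for $(k,\beta)$ and $\alpha_\beta$. After both rounds, the hub takes each remaining value other than $\top$ in turn. Each time, $p_k$ has a dead end with set $X_{k-1}\cup\{h\}$, and the hub value receives $X_{k-1}$. This completes the induction.

For $k=1$ we obtain at least $2^m$ backtracks. The search then sets $h=p_1=\top$ and completes a solution.

Every explanation created by a backtrack is some $X_k$, and it is deleted only when $p_k$ is erased. The same values of $p_1,\dots,p_k$ never recur, so no saved explanation would ever be reinstated. □

The remaining proofs use the following observation.

**Lemma A.1** *When Algorithm 4.1 runs on $Q_m$ with the earliest mechanism, the values $s=1$ and $y_t=1$ are never assigned. Whenever the variable of such a value is selected, the value's only explanation is the currently earliest one. Tuples (1)–(5) block no other values, and (6) blocks only $z=0$.*

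**Proof.** When a variable is selected, all variables before it in the static order are assigned. So (1) blocks $s=1$ whenever $s$ is selected. Consequently (3) or (4) blocks $y_t=1$ whenever $y_t$ is selected. Each of (1)–(5) contains one of these values, and hence can block no other. Since $z$ is assigned only in the last step of the search, (6) blocks only $z$.

As $s=1$ and $y_t=1$ are never assigned, all their explanations come from the mechanism. A stored explanation was earliest when it was supplied. Any tuple that has begun to block since then contains a variable younger than all members of that explanation. So the stored explanation is still the earliest. □

**Proof of Lemma 6.2.** In the steps below, an $x$ is selected only when its $y$ variables are unassigned, and no region has both $x=\ast$ and $w=0$. So (8) blocks no value of an $x$ or a $y$. By Lemma A.1, the values of $e$, $c$ and $x$, and the values $s=0$ and $y_t=0$, receive explanations only from backtracks.

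Suppose first that $e=0$ or that the stage is long. Let $q$ be the set of variables of the head. Three dead ends occur in succession.

1. The first unassigned variable is $y_t$ of $K_j$. Its value 0 has the explanation $\Gamma$, and its value 1 is blocked only by (4). The set is $\Gamma\cup\{c,s\}$, so $s$ is erased.
2. Now $s$ is selected. By Definition 6.1, the tuples blocking $s=1$ correspond exactly to the members of the queue. The earliest gives $q\cup\{c\}$. The set is $\Gamma\cup q\cup\{c\}$, so $c$ is erased, and both explanations for $s$ are deleted.
3. Now $c$ is selected. It has no other value, so the set is $\Gamma\cup q$. The youngest variable of $q$ is erased, and the explanation for $c$ is deleted.

Call this sequence a *pop*.

*Tick.* The pop erases $e$ with explanation $\Gamma$. The search then assigns $e=1$, $c=0$ and $s=0$, in this order. The whole queue is older than $c$, and the position is restored.

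*Call.* The pop erases $y_4$ of $K_{j-1}$ with explanation $\Gamma\cup\{x,y_1,y_2,y_3\}$. Then $c$ and $s$ are reassigned. The remaining queue contains $e$, and it is younger than this explanation and older than $c$. This is position $(j-1,4)$.

*Rotate.* As in Call, $y_4$ of the head region is erased, and $c$ and $s$ are reassigned. In this region each $y_u=1$ has the explanation $\{x\}$, by (3). So $y_4,y_3,y_2,y_1$ have dead ends in turn, that of $y_u$ having set

$$\Gamma\cup\{x,y_1,\dots,y_{u-1}\}.$$

Each erases the preceding variable of the region, and thereby deletes the explanation for $y_u=0$. The last erases $x$ with explanation $\Gamma$. Then $x$ takes its first unexplained mode, and the $y$ variables take 0. The region is now parked at the tail. The rest of the queue contains $e$ and is older than $c$, so the position is restored.

*Close.* In a long stage, a pop erases $e$ with explanation $\Gamma$. In a short stage, the preceding Tick has left $e$ older than $c$ and $s$. The earliest explanation for $y_t=1$ is then $\{e,x\}$, from (5). So $y_t$ has a dead end with set $\Gamma\cup\{e\}$, and again $e$ is erased with explanation $\Gamma$.

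In both cases $e$ now has a dead end with set $\Gamma$. The youngest variable $f$ of $\Gamma$ is erased with explanation $\Gamma-\{f\}$. This deletes every explanation equal to $\Gamma$, including those for $e$ and for $y_t=0$. Then $e=0$ is assigned.

In a long stage, $c$ and $s$ are assigned next, so the head is older than $c$. In a short stage they keep their values. But then $j\ge2$, and the head is a region parked before the Tick, so it is again older than $c$.

If $t>1$, then $f=y_{t-1}$, and we have position $(j,t-1)$. If $t=1$, then $f=x$ and its explanation is $\Delta$. By part 4 of Definition 6.1, $x=\ast$ now has the empty explanation. The search assigns $x=A$ and $y=0$, and then $w=0$ if $w$ was unassigned. This parks $K_j$. □

**Proof of Lemma 6.3.** We use induction on $j$. For $j=1$, the queue is $(e)$ and all stages are long. Each stage consists of a Tick and a Close, and the fourth Close gives an exit.

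Let $j\ge2$. Each Close deletes all explanations equal to the context of its stage, so each new stage below begins in a clean position.

*Stage 4.* From an entry to $K_j$, a Call gives an entry to $K_{j-1}$. By induction, the search reaches an exit from $K_{j-1}$, making $2^{j-2}$ exits from $K_1$. No variable of $\Gamma$ has been erased, so this state is a resumption of $K_j$.

From a resumption, $K_{j-2},\dots,K_1$ rotate from $B$ to $A$. The queue becomes $(e,K_{j-1},\dots,K_1)$. A Tick and a Close give position $(j,3)$, with queue $(K_{j-1},\dots,K_1,e)$ and all modes $A$.

*Stage 3.* Every parked region rotates from $A$ to $B$, and a Tick follows. The stage is long, so every parked region rotates again. Both $A$ and $B$ now have explanations, so the new mode is $R$. A Close gives position $(j,2)$, with the same queue order and all modes $R$.

*Stage 2.* This repeats stage 4, with another $2^{j-2}$ exits from $K_1$. It ends in position $(j,1)$, with queue $(K_{j-1},\dots,K_1,e)$ and all modes $A$.

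*Stage 1.* Every parked region rotates from $A$ to $B$. A Tick and a Close give an exit from $K_j$.

Starting from an entry, both calls are made. Starting from a resumption at stage 4, only the second remains. □

**Proof of Theorem 4.2.** Parts 1 and 2 follow from the construction. A solution is given by $x=A$ in every region and 0 for all other variables.

*Backjumping.* The search assigns $b=\ast$ and $e=c=s=0$, and then $x=\ast$, $y=0$, $w=\ast$ in every region. A dead end at $z$ sends it back through $s$ and $c$ to $e$. It repeats the pass with $e=1$, returns to $b$, and assigns $b=e=c=s=0$.

In each region it now tries $x=\ast$ and $y=0$, and meets a dead end at $w$. It returns through the $y$ variables to $x$, and assigns $x=A$, $y=0$, $w=0$. Finally it assigns $z$. The total is

$$(4+6m)+(3+6m)+(4+11m)+1=23m+12<4n .$$

*Dynamic backtracking.* The first pass is the same. The dead end at $z$ has set $\{b,e,c,s\}$. Since (1) blocks $s=1$ and $c$ has no other value, $s$, $c$ and $e$ are erased in turn. The regions keep their values. The same happens with $e=1$. Then $e$ has a dead end with set $\{b\}$, and $b=\ast$ receives the empty explanation.

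Now (7) blocks $b=0$. Successive dead ends at $b$ erase every $w$, each with the empty explanation. The search then assigns $b=e=c=s=0$. At this point no value of $e$ or of any $x$ has an explanation.

Suppose that all variables before $K_j$ are assigned, with $b=0$, and that $K_j$ still has $x=\ast$ and $y=0$ from the first pass. Then the following steps occur.

1. Its variable $w$ is selected. By (7) and (8), it has a dead end with set $\{b,x,y_1,\dots,y_4\}$, and $b$ is erased.
2. Next $b$ has a dead end with set $\{x,y_1,\dots,y_4\}$. So $y_4$ is erased with explanation $\{x,y_1,y_2,y_3\}$.
3. The search reassigns $b=0$.

Erasing $b$ affects only explanations for $w$ variables. The variables $x,y_1,y_2,y_3$ of $K_j$ date from the first pass, so they are older than the whole queue.

For $j=1$, these steps give an entry to $K_1$. For $j\ge2$, taken after the exit from $K_{j-1}$, they give a resumption of $K_j$ at stage 4. In each case $\Delta=\emptyset$. Applying Lemma 6.3 for $j=1,\dots,m$ in turn, the number of exits from $K_1$ is

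$$1+\sum_{j=2}^m2^{j-2}=2^{m-1}.$$

Only then is $z$ assigned and a solution returned. Each exit from $K_1$ takes four Close moves of its own, so there are at least $2^m$ backtracks. □

**Proof of Corollary 4.3.** Modify $Q_m$ in two ways.

- After $z$, add a variable $z'$ with the single value 0, and add $z'=0$ to the tuples (6).
- After each $w$, add a variable $w'$ with values $\ast,0$. Forbid $\{b=0,w'=\ast\}$, and add $w'=0$ to tuple (8).

We show by induction along the run that either algorithm, with forward checking, behaves as it did on $Q_m$. The only extra steps are that $w'$ is assigned and erased along with $w$, and that $z'$ is assigned at the end.

Let $P'$ be the current partial solution extended by an unblocked value of the selected variable. As in Lemma A.1, $P'$ contains neither $s=1$ nor any $y_t=1$. Every unassigned variable other than $z'$ and the $w'$ has a value that $P'$ does not block:

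- The values $b=\ast$, $e=0$, $c=0$, $s=0$ and $z=0$ could be blocked only by (6), which needs $z'$ to be assigned.
- The value $x=A$ is never blocked.
- The value $w=0$ could be blocked only if $w'=0$ while $w$ is unassigned, which does not occur.
- The value $y_t=0$ could be blocked only by (8), with $x=\ast$, $w=0$ and exactly three $y$ variables assigned. But $P$ never contains both $x=\ast$ and $w=0$ in one region. If $x$ is being selected, none of its $y$ variables is assigned, and if $w$ is being selected, all four are.

Forward checking therefore adds just two kinds of elimination. Through $z'$, it eliminates $z=0$ when $b=\ast$, with explanation $\{b,e,c,s\}$. Through $w'$, it eliminates $w=0$ when $b=0$ and $x=\ast$, with explanation $\{b,x,y_1,\dots,y_4\}$. These are exactly the explanations that (6) and (8) supplied in $Q_m$.

So dynamic backtracking still backtracks at least $2^m$ times, while backjumping makes $26m+13<4n$ assignments. □

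## References

Baker, A. B. (1994). The hazards of fancy backtracking. In *Proceedings of AAAI-94*.

Bayardo, R. J., & Miranker, D. P. (1995). On the space-time trade-off in solving constraint satisfaction problems. In *Proceedings of IJCAI-95*.

Bayardo, R. J., & Miranker, D. P. (1996). A complexity analysis of space-bounded learning algorithms for the constraint satisfaction problem. In *Proceedings of AAAI-96*.

Cohen, D. A., Jeavons, P. G., Kaznatcheev, A., van Marle, M., & Vazquez Alferez, S. (2026). Binary constraints on one additional variable can create exponential ascents for local search. arXiv:2605.12425.

Coutelier, R., Hader, T., & Kovács, L. (2026). Generalizing CDCL with graph backtracking. In *Proceedings of SAT 2026*. arXiv:2605.28220.

Dechter, R., & Frost, D. (2002). Backjump-based backtracking for constraint satisfaction problems. *Artificial Intelligence, 136*.

Freuder, E. C., & Quinn, M. J. (1985). Taking advantage of stable sets of variables in constraint satisfaction problems. In *Proceedings of IJCAI-85*.

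Ginsberg, M. L. (1993). Dynamic backtracking. *Journal of Artificial Intelligence Research, 1*, 25–46.

Ginsberg, M. L., & McAllester, D. A. (1994). GSAT and dynamic backtracking. In *Proceedings of KR-94*.

Prosser, P. (1993). Hybrid algorithms for the constraint satisfaction problem. *Computational Intelligence, 9*.
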